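\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mean}[1]{\langle#1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Exact Equilibria of Lattice Convex-Quadratic Games\\ with Random Linear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player games in which each player minimizes a strictly convex quadratic function over a lattice. We give an algorithm that finds an exact mixed-strategy Nash equilibrium of every rational instance whose continuous relaxation has a unique equilibrium. Let the matrices and lattices be arbitrary, and let the linear terms be uniformly random over one period, to polynomially many bits. Counting each best-response problem as one step, the expected running time is then $\N$ times a polynomial in the input length and the norm of the interaction. Here $\N$ is an explicit ratio of determinants that does not involve the lattices. In dimension $n$, it is polynomially bounded if the non-zero-sum part of the interaction has spectral norm at most a constant below $1$ and squared Frobenius norm $O(\log n)$. For worst-case linear terms, the same class is PPAD-hard. We also prove that $\N$ bounds the expected number of equilibria, counted by their means, with equality for potential and zero-sum games. The algorithmic result extends to any number of players, with a different ratio.
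\end{abstract}

\section{Introduction}

When the players of a strictly convex quadratic game choose unconstrained real vectors, a Nash equilibrium solves a linear system. When they choose integer vectors, a pure-strategy Nash equilibrium (PNE) may not exist, and one has to search for a mixed-strategy Nash equilibrium (MNE) among infinitely many strategies. Integer programming solvers can often handle the problem of a single player. It is therefore natural to ask how many such problems must be solved in order to solve the game. We study this question in the model of Sankaranarayanan~\cite{San}.

\begin{definition}
A \emph{lattice convex-quadratic simultaneous game} consists of the problems
\begin{equation}\label{game}\tag{LCQS}
\min_{x\in\Lambda_1}\ \tfrac12x^\top Q_1x+(C_1y+d_1)^\top x,
\qquad
\min_{y\in\Lambda_2}\ \tfrac12y^\top Q_2y+(C_2x+d_2)^\top y,
\end{equation}
with full-rank lattices $\Lambda_i\subset\R^{n_i}$ and symmetric positive definite $Q_i$. We put $n=n_1+n_2$.
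\end{definition}

In the best-response (BR) algorithm, each player repeatedly replies optimally to the last strategy of the other. Suppose that all singular values of the matrices $Q_i^{-1}C_i$ are below $1$. It is proved in~\cite{San} that the iterates then enter a finite cycle, called a \emph{trap}, and that any MNE of the game restricted to the trap is an approximate MNE of the whole game. The error bound is fixed by the instance. Conjecture~1 of that paper, supported by experiments on random instances, asserts that the error is actually zero. This is not so.

\begin{example}\label{ex}
For $|b_1|,|b_2|<0.4$, consider
\[
\min_{x\in\Z}\ \tfrac12x^2+(0.9y-b_1)x,
\qquad
\min_{y\in\Z}\ \tfrac12y^2-(0.9x+b_2)y .
\]
Both singular values equal $0.9$. From $(1,1)$, the BR algorithm visits $(-1,1)$, $(-1,-1)$, $(1,-1)$ and returns. In the only MNE of the game restricted to $\{-1,1\}^2$, both players are indifferent. Thus $0.9\,\mathbb Ey=b_1$, and the expected cost of a strategy $x$ is $x^2/2$. Deviating to $x=0$ gains $1/2$.
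\end{example}

Exactness is also obstructed by complexity. We show that finding an MNE is PPAD-hard even if the interaction is very weak and best responses are given by rounding. Still, the experiments in~\cite{San} suggest that \emph{typical} instances can be solved exactly with few best responses, under a condition on singular values alone. We prove a theorem of this kind.

There is a canonical meaning of ``typical'' here. Up to translating the strategies by lattice vectors, the game depends on $(d_1,d_2)$ only through a point of a compact torus. We give this torus the uniform distribution and leave all other data arbitrary.

\paragraph{Contributions.}
Let $A_1=Q_1^{-1/2}C_1Q_2^{-1/2}$ and $A_2=Q_2^{-1/2}C_2Q_1^{-1/2}$. We assume throughout that $I-A_1A_2$ is nonsingular, which says that the continuous relaxation has a unique equilibrium. Define
\begin{equation}\label{ratio}
\N=\frac{\sqrt{\det(I+A_1A_1^\top)\,\det(I+A_2A_2^\top)}}{|\det(I-A_1A_2)|}.
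\end{equation}
\begin{enumerate}
\item We give an algorithm that always returns an exact MNE for rational data. For random linear terms, and with an oracle for the players' problems, its expected running time is $\N$ times a polynomial in the input length, $\norm{A_1}$ and $\norm{A_2}$ (Theorem~\ref{main}). The lattices affect the bound only through their encoding length.
\item The ratio $\N$ is controlled by the non-zero-sum part $Z=\frac12(A_1+A_2^\top)$ of the interaction. It is polynomially bounded if $\norm Z$ is at most a constant below $1$ and $\norm Z_F^2=O(\log n)$ (Proposition~\ref{size}). The matrix $Z$ may have full rank. For worst-case linear terms, the problem is PPAD-hard even when $\N\le2$ (Proposition~\ref{hard}).
\item For random linear terms, the expected number of PNEs is exactly $1/|\det(I-A_1A_2)|$. The expected number of MNEs with distinct means is at most $\N$, and equals $\N$ for potential and zero-sum games (Theorem~\ref{count}).
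\end{enumerate}
Appendix~\ref{multi} treats more than two players.

\subsection{Related Literature}

\paragraph{Integer programming games.}
General methods for computing MNEs include sampled generation~\cite{CLP} and cut-and-play~\cite{CDLS}. Their guarantees use bounded strategy sets or objectives that are linear in a player's own variables, and do not bound the number of iterations by a polynomial. Duguet et al.~\cite{DHSS} study when mixed-integer games have rational equilibria. We know of no earlier average-case guarantee for exact equilibria of \eqref{game}.

\paragraph{Random and nearly zero-sum games.}
General bimatrix games remain PPAD-hard, under randomized reductions, after random perturbation~\cite{CDT}, even by noise of constant size~\cite{BBHR}. Kannan and Theobald~\cite{KT} measure the distance from zero-sum games by the rank of the sum of the payoff matrices, and give an approximation scheme for fixed rank. Exact equilibria are PPAD-hard already for constant rank~\cite{Meh}. Counting equilibria by integrating a Jacobian is the classical Kac--Rice method; see McLennan~\cite{McL} for expected numbers of equilibria in finite games.

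\paragraph{Path following.}
Our algorithm is a simplicial homotopy with a refining mesh, in the style of Eaves and Saigal~\cite{ES,Todd}. It uses Minty's parametrization of a monotone relation~\cite{Min} and randomized smoothing~\cite{DBW}. Bounding a homotopy path by integral geometry is also an established idea, used by Renegar~\cite{Ren} for piecewise-linear paths and by Beltr\'an and Pardo~\cite{BP} for polynomial systems. Dadush and Bonifas~\cite{DB} use a random shift to bound the number of Voronoi cells that a segment crosses. Closest in aim is the work of Attias et al.~\cite{ADDYZ}, a smoothed analysis of homotopy methods for approximate fixed points of smooth maps and approximate Nash equilibria. In our setting the maps are nonsmooth, the matrices are not perturbed, and the output is exact. The main new ingredient is a determinant inequality (Theorem~\ref{det}) that combines with periodicity to remove every exponential factor other than $\N$.

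\section{Definitions and Algorithm descriptions}

We write $\norm\cdot$ for the Euclidean and spectral norms and $\norm\cdot_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute in all proofs.

\subsection{Lattices.}\label{lattices}
Let $\Lambda=G\Z^n$ with $G$ nonsingular, and let $\B(p)$ be the set of points of $\Lambda$ closest to $p\in\R^n$. They lie within the covering radius $\mu$ of $p$. The set $\conv\B(p)$ is the subdifferential at $p$ of the convex function
\[
\psi(p)=\max_{\lambda\in\Lambda}\ \bigl(\lambda^\top p-\tfrac12\norm\lambda^2\bigr).
\]
For $u\in\R^n$, define
\[
p(u)=\arg\min_p\ \bigl(\psi(p)+\tfrac12\norm{p-u}^2\bigr),\qquad z(u)=u-p(u),\qquad r(u)=\tfrac12\bigl(p(u)-z(u)\bigr).
\]
The map $u\mapsto(z(u),p(u))$ is a continuous bijection onto $\{(z,p):z\in\conv\B(p)\}$, with inverse $(z,p)\mapsto z+p$~\cite{Min}. It follows that
\[
\norm{r(u)}\le\mu/2,\qquad r(u+2\lambda)=r(u)\quad\text{for }\lambda\in\Lambda .
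\]
The set of such pairs $(z,p)$ is a locally finite union of products of a Delaunay cell with its dual Voronoi face, and the two factors have complementary orthogonal directions. So $z(\cdot)$ is piecewise affine, and almost everywhere its derivative
\[
H(u)=Dz(u)=\tfrac12I-Dr(u)
\]
is an orthogonal projection. In particular, $r$ is $\frac12$-Lipschitz. For a $2\Lambda$-periodic function $f$, we write $\mean f$ for its average over a period.

\subsection{The game and equilibria.}
Put $Q=\diag(Q_1,Q_2)$ and $d=(d_1,d_2)$. We use the coordinates $Q_1^{1/2}x$ and $Q_2^{1/2}y$, and let $\Lambda=G\Z^n$ be the product of the two lattices in these coordinates. Then $\B(p)$ is a product set and $H(u)$ is block diagonal. Let
\[
A=\begin{pmatrix}0&A_1\\A_2&0\end{pmatrix},\qquad b=-Q^{-1/2}d,
\]
so that $\det(I+A)=\det(I-A_1A_2)\neq0$. We call the game a \emph{potential game} if $A_2=A_1^\top$ and \emph{zero-sum} if $A_2=-A_1^\top$.

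A mixed strategy is a finitely supported distribution on a player's lattice. An MNE is a pair of mixed strategies, each supported on best responses to the other. If the pair has mean $z$, the pairs of best responses to it form the set $\B(b-Az)$. Hence the mean of an MNE satisfies
\begin{equation}\label{eqmean}
z\in\conv\B(b-Az).
\end{equation}
Conversely, the marginals of any convex combination witnessing \eqref{eqmean} form an MNE. We call a solution of \eqref{eqmean} an \emph{equilibrium mean}. By Section~\ref{lattices}, equilibrium means correspond bijectively to solutions of $F(u)=b$, where
\[
F(u)=p(u)+Az(u)=\tfrac12(I+A)u+(I-A)r(u).
\]
A solution always exists, by Brouwer's theorem applied to the bounded map $u\mapsto2(I+A)^{-1}(b-(I-A)r(u))$. The derivative of $F$ is $J(H(u))$, where
\[
J(H)=I-H+AH.
\]
For a finite nonempty $S\subset\Lambda$, we define the compact convex set
\[
P_S=\{p+Az:\ z\in\conv S,\ S\subseteq\B(p)\}.
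\]
If $b\in P_S$, then some distribution on $S$ witnesses \eqref{eqmean}.

\subsection{Random linear terms.}
Adding $(I+A)\lambda$ to $b$, for $\lambda\in\Lambda$, translates every equilibrium by $\lambda$. This motivates the following model.

\begin{definition}
Fix any $b^0$. The linear terms are \emph{random} if $b=b^0+(I+A)G\omega$ with $\omega$ uniform on $[0,1)^n$. They are \emph{$q$-bit random} if $\omega$ is uniform on $[0,1)^n\cap2^{-q}\Z^n$.
\end{definition}

In other words, the equilibrium of the continuous relaxation is uniform in one cell of the lattice.

For algorithmic statements, the data are rational in the original coordinates, and $L\ge n$ is the encoding length of everything except $\omega$. A \emph{best-response oracle} takes a player $i$ and a rational vector $c$, and returns a minimizer of $\frac12x^\top Q_ix+c^\top x$ over $\Lambda_i$. A call counts as one step. With this oracle one can evaluate $r$ and test whether $b\in P_S$ in polynomial time (Proposition~\ref{oracle}).

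\subsection{The algorithm.}\label{algsec}
The algorithm starts from the continuous relaxation and lets the lattice come into focus gradually. For a scale $t>0$ and $\xi$ uniform on $[-1,1]^n$, define
\[
r(u,t)=\mathbb E\,r(u+t\xi),\qquad H(u,t)=\mathbb E\,H(u+t\xi),\qquad F(u,t)=\tfrac12(I+A)u+(I-A)r(u,t).
\]
The matrix $H(u,t)=\frac12I-D_ur(u,t)$ is symmetric and block diagonal, and $0\preceq H(u,t)\preceq I$. Moreover $D_uF(u,t)=J(H(u,t))$. We follow a piecewise-linear version of the curve $F(u,t)=b$ from a large scale $t_1$ to a small scale $t_0$, both powers of two. These scales, the integers $\nu,m,W$ and the finite family $\mathcal S$ used below are fixed in Section~\ref{retrieval}.

\paragraph{The triangulation.}
Cut each slab $\R^n\times[2^j,2^{j+1}]$ between $t_0$ and $t_1$ into cubes of side $h=2^j/\nu$, using the grid $h\Z^{n+1}$. The \emph{cells} are the faces of these cubes, except that within a hyperplane shared by two slabs we keep only the faces of the smaller cubes. Take the barycentric subdivision. Its simplices are spanned by the centres of chains of cells $c_0\subset\dots\subset c_{n+1}$ with $\dim c_i=i$. A neighbouring simplex is obtained by changing one cell of the chain.

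\paragraph{The labels.}
A vertex $v=(u,t)$ receives the label
\[
\ell(v)=\tfrac12(I+A)u+(I-A)\widehat r(v).
\]
If $t=t_1$, then $\widehat r(v)=0$. Otherwise $\widehat r(v)$ is the average of $r(u+t\xi)$ over $m$ independent samples of $\xi$, truncated to $O(\log\nu)$ bits per coordinate. A label is computed when first needed and then stored. We may therefore regard all labels as drawn in advance, independently of $b$. We extend $\ell$ affinely to each simplex.

\paragraph{The path.}
An $n$-dimensional face $\tau$ is \emph{complete} if $\ell(\tau)$ contains $b+(\epsilon,\epsilon^2,\dots,\epsilon^n)$ for all small $\epsilon>0$. Every simplex has either zero or two complete facets, by the usual lexicographic pivoting argument~\cite{Todd}. Exactly one complete face lies in $t=t_1$, because $\ell$ is a nonsingular linear function of $u$ there. Since $\norm{\widehat r}\le\mu/2$,
\begin{equation}\label{local}
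\ell(u,t)=b\quad\Longrightarrow\quad\norm{u-2(I+A)^{-1}b}\le\mu\,\norm{(I+A)^{-1}(I-A)}.
\end{equation}
So there are finitely many complete faces. The path of complete faces that starts in $t=t_1$ cannot repeat a face, and it must end in $t=t_0$. It may move up and down in $t$ on the way.

\begin{algorithm}[h]
\caption{The multiscale best-response algorithm}\label{alg}
\begin{algorithmic}[1]
\State Draw $k$ uniformly from $\{0,\dots,W-1\}^n$ and replace $b$ by $b+(I+A)Gk$.
\State Follow the complete faces from $t=t_1$ to $t=t_0$. Let $(u,t_0)$ be a vertex of the last one.
\State Find $S\subseteq\B(p(u))$ with $|S|\le n+1$ and $z(u)\in\conv S$.
\State If $b\notin P_S$, search $\mathcal S$ exhaustively for a set $S$ with $b\in P_S$.
\State Find a distribution on $S$ witnessing \eqref{eqmean}. Translate it by $-Gk$ and return its marginals.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rational}
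Square roots can be avoided. A rational substitution for each player makes $Q$ diagonal with entries in $[1,4)$. We lay out the cubes and perform all arithmetic in those coordinates, where every number is rational. In the normalized coordinates, the cubes are then stretched by factors in $[1,2)$ along the axes. This changes only absolute constants below.
\end{remark}

\section{Main Results.}
We first state the results. We then prove the determinant inequality on which they rest (Theorem~\ref{det}). Applied to $F$, it counts equilibria. Applied to the labels, it bounds the length of the path (Theorem~\ref{path}). We next show that the end of the path almost always identifies the support of an exact MNE, which proves Theorem~\ref{main}. We finish with the estimates for $\N$ and the hardness result.

\subsection{Running time and number of equilibria.}

\begin{theorem}\label{main}
There are a polynomial $q_0$ and a choice of the parameters of Algorithm~\ref{alg} such that the following holds for every rational instance of \eqref{game} with $\det(I-A_1A_2)\ne0$.
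\begin{enumerate}
\item[(i)] The algorithm always returns an exact MNE, with rational probabilities and at most $n+1$ strategies in each support.
\item[(ii)] If the linear terms are $q$-bit random with $q\ge q_0(L)$, its expected running time with a best-response oracle is at most
\[
\N\cdot\poly(L,q,\norm A).
\]
The expectation is over the linear terms and the random choices of the algorithm.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{size}
We have $\N\ge1$, with equality exactly for zero-sum games. If $Z=\frac12(A_1+A_2^\top)$ satisfies $\norm Z\le\theta<1$, then $I-A_1A_2$ is nonsingular and
\[
\N\le\min\left\{\exp\left(\frac{8\norm Z_F^2}{(1-\theta^2)^2}\right),\ \left(\frac{1+\theta^2}{1-\theta^2}\right)^{\rank Z}\right\}.
\]
\end{proposition}

The two statements together give the following.

\begin{corollary}\label{cor}
Fix $\theta<1$. Consider rational instances with $\norm Z\le\theta$, $\norm Z_F^2=O(\log n)$ and $\norm A\le\poly(L)$, and with $q_0(L)$-bit random linear terms. An exact MNE can be found in expected polynomial time with a best-response oracle. If $\Lambda_i=\Z^{n_i}$ and the $Q_i$ are diagonal, no oracle is needed.
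\end{corollary}

The randomness is essential.

\begin{proposition}\label{hard}
For arbitrary linear terms, finding an MNE is PPAD-hard even if $Q_i=I$, $\Lambda_i=\Z^{n_i}$, $\norm A_F\le1/10$ and $\N\le2$.
\end{proposition}

Finally, $\N$ has a meaning that is independent of any algorithm.

\begin{theorem}\label{count}
Suppose that $\det(I-A_1A_2)\ne0$ and that the linear terms are random.
\begin{enumerate}
\item[(i)] The expected number of PNEs is $1/|\det(I-A_1A_2)|$.
\item[(ii)] The expected number of equilibrium means is at most $\N$, with equality for potential and zero-sum games.
\end{enumerate}
\end{theorem}

Thus a potential game in which $A_1$ has singular values $\sigma_j\neq1$ has on average $\prod_j(1+\sigma_j^2)/|1-\sigma_j^2|$ equilibrium means, whatever the lattices are. In any game, the equilibrium mean is unique with probability at least $2-\N$.

\subsection{A determinant inequality.}
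Periodicity determines the average of $\det J(H)$ (Proposition~\ref{null}). We need the average of its absolute value. We therefore compare the game with two zero-sum games, whose Jacobians do not change sign. Their interaction matrices are
\[
K_1=\begin{pmatrix}0&A_1\\-A_1^\top&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&-A_2^\top\\A_2&0\end{pmatrix}.
\]
The comparison has to tolerate an arbitrary small error, since interpolation destroys both the symmetry and the block structure of $H$.

\begin{theorem}\label{det}
For $\gamma>0$, let $\Delta_i(H)=\det\bigl((1+\gamma)I-H+K_i(H+\gamma I)\bigr)$.
\begin{enumerate}
\item[(i)] If $H=\diag(H_1,H_2)$ is symmetric and $0\preceq H\preceq I$, then $\Delta_i(H)>0$, and for every matrix $E$,
\[
|\det(J(H)+E)|\le(1+\norm E/\gamma)^n\sqrt{\Delta_1(H)\Delta_2(H)}.
\]
\item[(ii)] For $H=H(\cdot)$, and for $H=H(\cdot,t)$ with any $t>0$,
\[
\bigl\langle\sqrt{\Delta_1(H)\Delta_2(H)}\bigr\rangle\le(\tfrac12+\gamma)^n\,|\det(I+A)|\,\N.
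\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{det}]
(i) Put $U=(1+\gamma)I-H$ and $V=H+\gamma I$, and let
\[
T=(VU^{-1})^{1/2},\qquad\Theta=(I-H)U^{-1},\qquad\Theta'=HV^{-1}.
\]
These matrices are symmetric, block diagonal and commute. Both $\Theta$ and $\Theta'$ have norm at most $1$. Since $HU^{-1}T^{-1}=T\Theta'$,
\[
Y:=T(J(H)+E)U^{-1}T^{-1}=\Theta+TAT\,\Theta'+\widetilde E,\qquad\widetilde E=TE(UV)^{-1/2}.
\]
We have $\norm T^2\le(1+\gamma)/\gamma$ and $UV\succeq\gamma(1+\gamma)I$, so $\norm{\widetilde E}\le\norm E/\gamma$.

Let $B_1=T_1A_1T_2$ and $B_2=T_2A_2T_1$. The two block rows of $Y-\widetilde E$ are
\[
\begin{pmatrix}I&B_1\end{pmatrix}\diag(\Theta_1,\Theta_2')
\qquad\text{and}\qquad
\begin{pmatrix}B_2&I\end{pmatrix}\diag(\Theta_1',\Theta_2).
\]
Multiply block row $i$ of $Y$ on the left by $(I+B_iB_i^\top)^{-1/2}$. This makes the rows of the first factors above orthonormal, and does not increase the norm of $\widetilde E$. Every row of the resulting matrix has length at most $1+\norm E/\gamma$. By Hadamard's inequality,
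\[
|\det(J(H)+E)|=\det U\,|\det Y|\le(1+\norm E/\gamma)^n\det U\prod_{i=1}^2\det(I+B_iB_i^\top)^{1/2}.
\]
The claim follows because
\[
\Delta_i(H)=\det(U+K_iV)=\det U\det(I+TK_iT)=\det U\det(I+B_iB_i^\top).
\]

(ii) Substituting $H=\frac12I-D_ur$ gives
\[
\Delta_i(H)=\det\bigl((\tfrac12+\gamma)(I+K_i)+(I-K_i)D_ur\bigr).
\]
The map $(I-K_i)r$ is Lipschitz and periodic in $u$. Proposition~\ref{null} yields
\begin{equation}\label{avg}
\mean{\Delta_i(H)}=(\tfrac12+\gamma)^n\det(I+K_i)=(\tfrac12+\gamma)^n\det(I+A_iA_i^\top).
\end{equation}
Now apply the Cauchy--Schwarz inequality and \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{count}]
(i) Let $\mathcal V$ be the Voronoi cell of the origin, which has volume $|\det G|$. A point $\lambda\in\Lambda$ is a PNE exactly when $b\in(I+A)\lambda+\mathcal V$. The vector $b$ is uniform on a fundamental domain of $(I+A)\Lambda$. Summing the probabilities over $\lambda$ gives $\vol\mathcal V/|\det((I+A)G)|=1/|\det(I+A)|$.

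(ii) Since $F(u+2\lambda)=F(u)+(I+A)\lambda$, the map $F$ induces a map from $\R^n/2\Lambda$ to $\R^n/(I+A)\Lambda$. The preimages of the class of $b$ correspond bijectively to the solutions of $F(u)=b$. By the area formula, their expected number is
\[
2^n\mean{|\det J(H)|}\,/\,|\det(I+A)|.
\]
Theorem~\ref{det} with $E=0$ and $\gamma\to0$ bounds this by $\N$.

Now let $A_2=\pm A_1^\top$. Write the projection $H(u)$ as $OO^\top$, where $O=\diag(O_1,O_2)$ has orthonormal columns. Then $\det J(H)=\det(O^\top AO)$, an empty determinant being $1$. Its absolute value is $\det(O_1^\top A_1O_2)^2$ if that matrix is square, and $0$ otherwise. In both cases it equals $\det(O^\top K_1O)=\det(I-H+K_1H)$. By \eqref{avg} with $\gamma\to0$, the average of this quantity is $2^{-n}\det(I+A_1A_1^\top)$, and equality follows.
\end{proof}

\subsection{Length of the path.}\label{pathsec}
Set $\delta=n^{-2}$, $\gamma=1/n$ and $\Psi=3\sqrt{\Delta_1\Delta_2}$. We use Theorem~\ref{det} only through its consequences
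\begin{equation}\label{major}
\max_{\norm E\le\delta}|\det(J(H(u,t))+E)|\le\Psi(H(u,t)),
\qquad
\mean{\Psi(H(\cdot,t))}=O\bigl(2^{-n}|\det(I+A)|\,\N\bigr).
\end{equation}

Let $a=1+\lceil\norm A_F\rceil$. Choose an integer $w$ such that $2G[-w,w]^n$ contains the ball of radius $a\mu\norm{(I+A)^{-1}}+t_1$ about the origin. Let $W\ge2nw$ be a power of two, and put
\[
\Pi=2(I+A)^{-1}b^0+2G[-w,W+w]^n,\qquad\Omega=\Pi\times[t_0,t_1].
\]
The set $\Pi$ is a union of periods of $2\Lambda$, and $\vol\Pi\le3\cdot2^nW^n|\det G|$. After Step~1 we have $b=b^0+(I+A)G\omega'$ with $\omega'=\omega+k\in[0,W)^n$. By \eqref{local}, if $\nu\ge2\sqrt n$, then every simplex on which $\ell$ takes the value $b$ lies in $\Omega$. We call the labels \emph{accurate} if
\[
\norm{\widehat r(v)-r(v)}\le t/\nu^2\quad\text{for every vertex }v=(u,t)\in\Omega .
\]

\begin{theorem}\label{path}
There is an absolute constant $c$ with the following property. Let $\nu\ge can^3/\delta$, fix accurate labels, and let $\omega'$ be uniform on $[0,W)^n$. Then the expected number of $n$-dimensional faces $\tau$ with $b\in\ell(\tau)$ is
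\[
O\bigl(an^{7/2}\delta^{-1}\nu\,\N\log(t_1/t_0)\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{path}]
Consider a simplex $\sigma\subseteq\Omega$ inside a cube of side $h$. Let $v_0,\dots,v_{n+1}$ be its vertices in the order of its chain, and let $\beta_0,\dots,\beta_{n+1}$ be its barycentric coordinates. On $\sigma$ we have $\nu h\le t\le2\nu h$.

\emph{The simplices are not thin.}
The difference $v_i-v_{i-1}$ has length $h/2$ or $h/4$ and is parallel to the axis that $c_i$ adds to $c_{i-1}$. There is at most one exception, where the chain leaves the lower boundary of a slab. That difference has additional entries $\pm h/4$ along the axes used earlier. Hence, after permuting rows, the matrix $X$ with columns $v_i-v_{i-1}$ is diagonal apart from entries above the diagonal in one column. Every row of $X^{-1}$ then has at most two nonzero entries, each of size at most $4/h$. The point $v_0+Xs$ has barycentric coordinates $1-s_1,\ s_1-s_2,\ \dots,\ s_{n+1}$. Therefore
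\begin{equation}\label{fat}
\norm{\nabla\beta_i}=O(1/h).
\end{equation}

\emph{The labels have nearly the correct derivative.}
Differentiating under the expectation shows that $Dr(u,t)$ is the integral of
\[
Dr(u')\begin{pmatrix}I&(u'-u)/t\end{pmatrix}
\]
with respect to the uniform distribution of $u'$ on $u+t[-1,1]^n$. Between two points of $\sigma$, this distribution changes by $O(n/\nu)$ in total variation. The integrand has norm $O(\sqrt n)$ and changes by $O(\sqrt n/\nu)$. So $DF$ varies by $O(an^{3/2}/\nu)$ on $\sigma$.

Let $B$ be the $n\times(n+1)$ derivative of $\ell$ on $\sigma$. Interpolation reproduces affine maps, so for every $v\in\sigma$,
\[
B-DF(v)=\sum_i\bigl[\ell(v_i)-F(v)-DF(v)(v_i-v)\bigr]\nabla\beta_i^\top .
\]
By accuracy and the preceding estimate, each bracket has norm $O(an^2h/\nu)$. With \eqref{fat}, this gives $\norm{B-DF(v)}=O(an^3/\nu)$, which is at most $\delta/2$ if $c$ is large enough.

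\emph{The images of the facets are small.}
Write $B=(B'\ \ g)$, where $g$ is the last column. Then $\norm{B'-J(H(v))}\le\delta/2$ and $\norm g=O(a\sqrt n)$. Choose $\kappa>0$ with $\kappa\norm g\le\delta/2$ and $1/\kappa=O(a\sqrt n/\delta)$. Replacing column $j$ of $B'$ by $g$ gives a matrix with determinant
\[
\kappa^{-1}\bigl(\det(B'+\kappa ge_j^\top)-\det B'\bigr).
\]
By \eqref{major}, both determinants in the parentheses have absolute value at most $\Psi(H(v))$. The Cauchy--Binet formula now gives, for every $v\in\sigma$,
\[
\sqrt{\det(BB^\top)}=O(an^{3/2}/\delta)\,\Psi(H(v)).
\]
The facet $\tau_i$ opposite $v_i$ has $n$-dimensional volume $(n+1)\norm{\nabla\beta_i}\vol\sigma$. The map $\ell$ multiplies this volume by at most $\sqrt{\det(BB^\top)}$. Summing over $i$, averaging over $v$, and using \eqref{fat} and $1/h\le2\nu/t$, we obtain
\begin{equation}\label{facets}
\sum_i\vol\ell(\tau_i)=O(an^{7/2}\nu/\delta)\int_\sigma\Psi(H(u,t))\,\frac{du\,dt}{t}.
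\end{equation}

\emph{Summation.}
A face $\tau$ satisfies $b\in\ell(\tau)$ with probability at most $\vol\ell(\tau)/(W^n|\det G|\,|\det(I+A)|)$. By \eqref{major} and the choice of $\Pi$, for every $t$,
\[
\int_\Pi\Psi(H(u,t))\,du=O\bigl(W^n|\det G|\,|\det(I+A)|\,\N\bigr).
\]
Summing \eqref{facets} over the simplices in $\Omega$ proves the theorem.
\end{proof}

The bound is logarithmic in $t_1/t_0$. We can thus afford an exponentially small $t_0$, and this makes exact retrieval possible.

\subsection{Retrieval of an exact equilibrium.}\label{retrieval}

\begin{proof}[Proof of Theorem~\ref{main}]
We choose the parameters one after another. The covering radius and all matrix norms below have computable upper bounds of the form $2^{\poly(L)}$. These bounds suffice for every choice after that of $\nu$.

Let $\nu=\lceil can^3/\delta\rceil$ and $t_1\ge\nu^2\max\{1,\mu\}$. The labels at $t=t_1$ then meet the accuracy requirement. Choose $w$ and $W$ as in Section~\ref{pathsec}. Choose $w'$ such that the box $\{Gk:k\in\Z^n,\ \norm k_\infty\le w'\}$ contains $\B(p(u))$ for all $u\in\Pi$. Let $\mathcal S$ be the family of nonempty subsets of this box with at most $n+1$ elements. Its size is $2^{\poly(L)}$ and does not depend on $t_0$.

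\emph{Correctness.}
A solution of $F(u)=b$ exists. It satisfies the inequality in \eqref{local}, so it lies in $\Pi$. By Carath\'eodory's theorem, $b\in P_S$ for some $S\in\mathcal S$. Hence Step~4 succeeds, and Step~5 returns an exact MNE by Proposition~\ref{oracle}. This proves (i).

\emph{The exhaustive search is rare.}
Suppose that the labels are accurate, and let $u$ and $S$ be as in Steps~2 and~3. Then $S\in\mathcal S$ and $F(u)\in P_S$. Every label of the last face is within $O(a\sqrt n\,t_0)$ of $F(u)$, because $r$ is Lipschitz. The same then holds for $b$, which is a convex combination of these labels.

Let $P_S'$ be the convex set of vectors $\omega'$ for which $b\in P_S$. If the search is needed, then
\[
\omega'\in\bigl(P_S'+[-\epsilon,\epsilon]^n\bigr)\setminus P_S',
\qquad\epsilon=O\bigl(a\sqrt n\,t_0\norm{G^{-1}(I+A)^{-1}}\bigr).
\]
Add the $n$ segments that make up $[-\epsilon,\epsilon]^n$ one at a time. Each addition extends every chord parallel to that segment by two intervals of length $\epsilon$. For a fixed $S$, the displayed event therefore has probability at most $2n(\epsilon+2^{-q})$. We take $t_0=2^{-\poly(L)}$ and $q\ge\poly(L)$ so that this is at most $|\mathcal S|^{-2}$. By a union bound, the probability that the labels are accurate and the search is needed is at most $1/|\mathcal S|$.

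\emph{Inaccurate labels are rare.}
Let $M=2^{\poly(L)}$ bound the total number of faces of all dimensions in $\Omega$. Each sample $r(u+t\xi)$ lies within $O(t\sqrt n)$ of $r(u)$. Truncating $\xi$ to $O(\log\nu)$ bits changes it by at most $t/(2\nu^2)$. By Hoeffding's inequality and a union bound,
\[
m=O\bigl(n^2\nu^4\log(nM|\mathcal S|)\bigr)
\]
samples make the labels accurate except with probability $1/(M+|\mathcal S|)$. Any run makes at most $M$ pivots and searches at most $|\mathcal S|$ sets. Inaccurate labels thus contribute at most one such operation in expectation.

\emph{The path is short.}
For any convex set, the probabilities that it contains $\omega'$ under the $q$-bit and the continuous distributions differ by at most $n2^{-q}$. To see this, change the distribution of one coordinate at a time, and note that a line meets the set in an interval. Require also $2^q\ge nM$. For fixed accurate labels, the bound of Theorem~\ref{path} then increases by at most $1$ under the $q$-bit distribution. The labels are independent of $\omega'$, so the expected number of pivots is $\N\cdot\poly(L,a)$.

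Each pivot, including the computation of its new label, takes time $\poly(L,q,a)$ by Proposition~\ref{oracle}. So does each test of a set $S$. Since $a\le2+\sqrt n\norm A$ and $\N\ge1$, this proves (ii).
\end{proof}

\subsection{The size of $\N$, and the worst case.}

\begin{proof}[Proof of Proposition~\ref{size}]
The matrix $(I+A)(I+A)^\top$ has diagonal blocks $I+A_iA_i^\top$ and upper right block $2Z$. Taking determinants gives
\[
\N^{-2}=\det(I-XX^\top),\qquad X=2(I+A_1A_1^\top)^{-1/2}Z(I+A_2A_2^\top)^{-1/2},
\]
and positive semidefiniteness gives $\norm X\le1$. This proves the first claim.

Let $\norm Z\le\theta<1$. For unit vectors $x$ and $y$, put $\alpha=x^\top A_1y$, $\alpha'=x^\top A_2^\top y$ and $s=(\alpha+\alpha')/2$. Then $\alpha\alpha'\le s^2\le\theta^2$, and
\[
(1+\norm{A_1^\top x}^2)(1+\norm{A_2^\top y}^2)\ge(1+\alpha^2)(1+\alpha'^2)=4s^2+(1-\alpha\alpha')^2\ge(1+s^2)^2 .
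\]
The norm of $X$ is the supremum of $2|s|$ divided by the square root of the left side. Hence $\norm X\le2\theta/(1+\theta^2)<1$. This gives nonsingularity and the rank bound. The other bound follows from $\log\N\le\norm X_F^2/(2-2\norm X^2)$ and $\norm X_F\le2\norm Z_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hard}]
It is PPAD-hard to find a Nash equilibrium of a bipartite polymatrix game with two actions per agent~\cite{Rub}. Let $z_j$ be the probability that agent $j$ plays action $1$. Its gain from action $1$ over action $0$ has the form $(f-A'z)_j$, where $A'$ has zero diagonal blocks with respect to the bipartition.

Take $Q=I$, $\Lambda=\Z^n$, $A=\epsilon A'$ and $b=\frac12\mathbf1+\epsilon f$. Choose $\epsilon>0$ so that the absolute values of the entries of $\epsilon f$ and $\epsilon A'$ sum to at most $1/10$. Then $\norm A_F\le1/10$, and $\N\le2$ by Proposition~\ref{size}.

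Let $z$ be an equilibrium mean, $p=b-Az$ and $\eta=\norm{p-\frac12\mathbf1}_\infty$. From $\norm{z-p}_\infty\le\frac12$ we get $\eta\le(2+\eta)/10$, so $p\in(0,1)^n$. Condition \eqref{eqmean} now says that $z\in[0,1]^n$, that $z_j=1$ if $(f-A'z)_j>0$, and that $z_j=0$ if $(f-A'z)_j<0$. Thus $z$ is an equilibrium of the polymatrix game.
\end{proof}

\section{Limitations and Future Work}
Our randomness covers a full period of the linear terms. We do not prove a smoothed bound for perturbations that are much smaller than a lattice cell. The oracle solves a closest vector problem, which is NP-hard in general, and we call it with linear terms that need not come from a strategy of the opponent. The polynomial in Theorem~\ref{main} has high degree, and we have not implemented the algorithm.

The ratio $\N$ can be exponential in $n$ even if $\norm{A_1},\norm{A_2}\le\frac12$. By Theorem~\ref{count}, such games can have exponentially many equilibria on average. Our analysis counts all complete faces, while the algorithm visits only one path of them. It remains open whether one equilibrium of such a game can always be found in expected polynomial time with a best-response oracle.

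\appendix
\section{Auxiliary results}
The first result is the classical fact that the determinant is a null Lagrangian~\cite{Ball}. The second is a standard use of the ellipsoid method.

\begin{proposition}\label{null}
If $f:\R^n\to\R^n$ is Lipschitz and $2\Lambda$-periodic, then $\mean{\det(X+Df)}=\det X$ for every matrix $X$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{null}]
For smooth $f$, expand the form $\bigwedge_i(\sum_jX_{ij}\,du_j+df_i)$ on the torus $\R^n/2\Lambda$. Every term containing some $df_i$ is exact and integrates to zero. For Lipschitz $f$, mollify and use dominated convergence.
\end{proof}

\begin{proposition}\label{oracle}
In the coordinates of Remark~\ref{rational}, the following tasks take polynomial time with a best-response oracle.
\begin{enumerate}
\item[(i)] Given a rational $u$, compute $p(u)$, $z(u)$ and a set $S\subseteq\B(p(u))$ with $|S|\le n+1$ and $z(u)\in\conv S$.
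\item[(ii)] Given $S$ and a rational $b$, decide whether $b\in P_S$, and if so find a rational distribution on $S$ witnessing \eqref{eqmean}.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{oracle}]
We use three facts from \cite[Chapters 4 and 6]{GLS}. A convex function given by an oracle can be minimized over a ball to within $2^{-k}$ in time polynomial in $k$ and the input length. Separation and linear optimization are polynomially equivalent for polytopes whose vertices or facets have polynomial encoding length. Given either oracle, a rational point of such a polytope can be written in polynomial time as a convex combination of affinely independent vertices.

(i) One call for each player gives a point of $\B(p)$, and hence $\psi(p)$. The point $p(u)$ lies within $\mu$ of $u/2$ and minimizes a $1$-strongly convex function. So it can be approximated to any polynomial number of bits. There is an affinely independent $S\subseteq\B(p(u))$ with $z(u)\in\conv S$. Then $p(u)$ is the only point $p$ that is equidistant from all of $S$ and has $u-p$ in the affine hull of $S$. It is therefore rational of polynomial length, and continued fractions recover it exactly.

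A linear function with gradient $f$ is maximized over $\B(p(u))$ by any point of $\B(p(u)+\epsilon f)$, for a small enough $\epsilon>0$ of polynomial length. The third fact, applied to $\conv\B(p(u))$, now produces $S$.

(ii) We seek a distribution $\pi$ on $S$ such that $p=b-A\sum_{s\in S}\pi_ss$ satisfies $\norm{p-s}^2\le\norm{p-\lambda}^2$ for all $s\in S$ and $\lambda\in\Lambda$. These constraints are linear in $\pi$, and a point of $\B(p)$ identifies a violated one if there is any. Only points $\lambda$ of polynomial length matter, since $\norm p$ is exponentially bounded. The second fact applies.
\end{proof}

\section{Extension to multiple players}\label{multi}
Let player $i$ minimize $\frac12x_i^\top Q_ix_i+(\sum_{j\ne i}C_{ij}x_j+d_i)^\top x_i$ over $\Lambda_i$. The number of players is part of the input, and $n$ is the total dimension. Let $A$ have blocks $Q_i^{-1/2}C_{ij}Q_j^{-1/2}$ off the diagonal and zero blocks on it. The characterization \eqref{eqmean}, the random model and Algorithm~\ref{alg} carry over unchanged.

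\begin{theorem}\label{many}
Suppose that $I+A$ is nonsingular. Let $\sigma_1,\dots,\sigma_n$ be the singular values of $\Gamma=(I+A)^{-1}(I-A)$, and put $\N'=\prod_j\max\{1,\sigma_j\}$. Then Theorem~\ref{main} holds with the time bound
\[
\N'\cdot\poly\bigl(L,q,\norm A,\norm{(I+A)^{-1}}\bigr).
\]
If $\Sigma=\frac12(A+A^\top)\succeq-\theta I$ with $\theta<1$, then $\norm{(I+A)^{-1}}\le1/(1-\theta)$ and $\log\N'\le\norm\Sigma_*/(1-\theta)^2$, where $\norm\Sigma_*$ is the sum of the singular values of $\Sigma$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{many}]
Put $\eta=1/(3n^2)$ and $\delta=\eta/(2\max\{1,\norm{(I+A)^{-1}}\})$. For the first claim it suffices to establish \eqref{major} with this $\delta$ and with $\N'$ in place of $\N$.

Let $\norm E\le\delta$, $Y=I-2H$ and $E'=2(I+A)^{-1}E$. Then $\norm Y\le1$ and $\norm{E'}\le\eta$. The matrix $\widehat Y=(1-\eta)Y(I+E')^{-1}$ satisfies $\norm{\widehat Y}\le1$ and $\norm{\widehat Y-Y}\le3\eta$, and
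\begin{equation}\label{factor}
J(H)+E=\tfrac12(I+A)\bigl(I+(1-\eta)^{-1}\Gamma\widehat Y\bigr)(I+E').
\end{equation}
Take a singular value decomposition $\Gamma=O_1\diag(\sigma)O_2^\top$, and let $g(s)=\det(I+O_1\diag(s)O_2^\top\widehat Y)$. This function is affine in each $s_j$, so
\[
g(s)=\sum_{\varepsilon\in\{\pm1\}^n}g(\varepsilon)\prod_j\frac{1+\varepsilon_js_j}2 .
\]
Each $g(\varepsilon)$ is nonnegative, being the determinant of the identity plus a contraction. Set
\[
s_j=\frac{\sigma_j}{1-\eta},\qquad \rho_j=(1+\tfrac1n)\max\{1,s_j\},\qquad s_j'=\frac{\min\{1,s_j\}}{\rho_j}.
\]
Then $|1\pm s_j|\le \rho_j(1\pm s_j')$, which gives $|g(s)|\le g(s')\prod_j\rho_j=O(\N')\,g(s')$.

The matrix $\Gamma'=O_1\diag(s')O_2^\top$ depends only on $A$ and has norm at most $n/(n+1)$. Hence $\norm{(I+\Gamma'Y)^{-1}}\le n+1$, and
\[
g(s')=\det(I+\Gamma'\widehat Y)\le(1+3\eta(n+1))^n\det(I+\Gamma'Y)=O(1)\det(I+\Gamma'Y).
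\]
By \eqref{factor}, the first part of \eqref{major} holds with $\Psi(H)$ equal to an absolute constant times
\[
2^{-n}|\det(I+A)|\,\N'\det(I+\Gamma'Y).
\]
Since $Y=2D_ur$, Proposition~\ref{null} gives $\mean{\det(I+\Gamma'Y)}=1$. This is the second part of \eqref{major}.

If $\Sigma\succeq-\theta I$, then $x^\top(I+A)x\ge(1-\theta)\norm x^2$, which bounds $\norm{(I+A)^{-1}}$. Also
\[
\Gamma\Gamma^\top-I=-4(I+A)^{-1}\Sigma(I+A)^{-\top}.
\]
The matrix $\Sigma$ has trace zero, so its negative part has trace $\norm\Sigma_*/2$. The positive eigenvalues of $\Gamma\Gamma^\top-I$ therefore sum to at most $2\norm\Sigma_*/(1-\theta)^2$, and $\log\N'$ is at most half of this sum.
\end{proof}

\end{document}
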